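# Optimal Bounds for Nearly Cyclic Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continual linear regression when a cycle of $T\ge2$ tasks recurs only approximately. For normalized, jointly realizable tasks repeated exactly $m$ times, Swartworth, Needell, Ward, Kong and Jeong bounded the forgetting by $O(T^2/m)$. We remove the assumption of exact repetition. Given any modulus bounding how far a task's solution space moves in $j$ cycles, we determine the worst-case forgetting, over all dimensions, up to absolute constants. For example, if any two visits to a task differ by at most $\delta>0$, it has order
$$\min\Big\{1,\ \frac{T^2}{m}+T^3\delta^2\log^{2-2/T}\Big(2+\frac1{T^3\delta^2}\Big)\Big\}.$$
The fractional power of the logarithm comes from the corner angle of the sinusoidal spiral that contains the numerical ranges of products of projections.

## 1 Introduction

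A learner that fits one task at a time may lose accuracy on earlier tasks. For jointly realizable linear regression, revisiting tasks in a cycle controls this loss: after $m$ passes over $T$ tasks, the forgetting is $O(T^2/m)$ in every dimension [SNW+23]. The proof studies powers of one matrix, so it requires each task to return with exactly the same solution space. Recurring data, such as data collected on the same day of each week, seldom do this.

We ask what replaces $T^2/m$ when the tasks change between visits. There is no spectral gap to absorb the changes, and their effects can accumulate over arbitrarily many cycles. We show that they create a floor below which further passes do not push the worst-case forgetting, and we find the order of that floor.

### 1.1 Setting

Let $S=(X_n,y_n)_{n=1}^{mT}$ be a sequence of regression tasks in $\mathbb R^d$. As in [Evr+22, SNW+23], we assume throughout that $\|X_n\|\le1$ and that $y_n=X_nw_*$ for a common $w_*$ with $\|w_*\|\le1$. The learner starts at $w_0=0$, and $w_n$ is the solution of task $n$ nearest to $w_{n-1}$.

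Let $P_n$ be the orthogonal projection onto $\ker X_n$, and let $Q_n=I-P_n$. The errors $x_n=w_n-w_*$ satisfy $x_n=P_nx_{n-1}$. We consider the forgetting on all tasks and on the most recent cycle:
$$F_S=\frac1{mT}\sum_{n=1}^{mT}\|X_nw_{mT}-y_n\|^2,\qquad F_S^{\rm rec}=\frac1T\sum_{n=(m-1)T+1}^{mT}\|X_nw_{mT}-y_n\|^2 .$$
The first is the quantity studied in [Evr+22, SNW+23]. The two agree under exact repetition.

**Definition 1.** A *modulus* is a nondecreasing, subadditive function $\omega:\{0,1,2,\dots\}\to[0,\infty)$ with $\omega(0)=0$. The sequence $S$ is *$\omega$-cyclic* if
$$\|P_{n+jT}-P_n\|\le\omega(j)\qquad\text{whenever }1\le n\le n+jT\le mT .$$

The left side is the sine of the largest principal angle when the two spaces have equal dimension. Subadditivity is no restriction, since $j\mapsto\max_{i\le j}\max_n\|P_{n+iT}-P_n\|$ is always a modulus.

Let $\Phi(T,m,\omega)$ and $\Phi^{\rm rec}(T,m,\omega)$ be the suprema of $F_S$ and $F_S^{\rm rec}$ over all $d$ and all $\omega$-cyclic sequences. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

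### 1.2 Main results

Set
$$p=\frac T{T-1},\qquad \Psi_N=2^{-N}+T^3\Big(\sum_{k=1}^N\omega(2^kT)^p\Big)^{2/p},\qquad \Lambda_T(\omega)=\inf_{N\ge0}\Psi_N ,$$
where $N$ is an integer and $\Psi_0=1$.

**Theorem 2.** *For every $T\ge2$, every $m\ge1$ and every modulus $\omega$,*
$$\Phi^{\rm rec}(T,m,\omega)\asymp\min\Big\{1,\frac{T^2}m\Big\}+\Lambda_T(\omega),\tag{1}$$
$$\Phi(T,m,\omega)\asymp\min\Big\{1,\frac{T^2}m\Big\}+\Lambda_T(\omega)+\min\{1,\omega(m)^2\}.\tag{2}$$
*The upper bound in (1) also holds for each of the last $T$ losses separately.*

For $\omega=0$ the upper bound is the theorem of [SNW+23], with a larger constant. Our contribution is its extension to every $\omega$, with matching lower bounds. Two cases have a simple closed form.

**Corollary 3.** *Let $T\ge2$, $m\ge1$ and $\delta>0$.*

1. *(Bounded perturbations.) If $\omega(j)=\delta$ for all $j\ge1$, then*
$$\Phi\asymp\Phi^{\rm rec}\asymp\min\Big\{1,\ \frac{T^2}m+T^3\delta^2\log^{2-2/T}\Big(2+\frac1{T^3\delta^2}\Big)\Big\}.$$
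2. *(Accumulating perturbations.) If $\omega(j)=\delta j$, then $\Phi^{\rm rec}\asymp\min\{1,\ T^2/m+T^{5/3}\delta^{2/3}\}$.*

For comparison, one could replace the last $\ell$ cycles by copies of the final one, apply [SNW+23], and bound the error by Lemma 4 below. Optimizing $\ell$ gives floors $T^{3/2}\delta$ and $T^{7/4}\delta^{1/2}$ in the two cases. In the first case, the true floor is the square of this estimate, up to the logarithm.

### 1.3 Related work

Evron et al. [Evr+22] introduced the setting. For exact repetition and $m\ge T\ge3$, they proved a lower bound of order $T/m$ and upper bounds of orders $T^2/\sqrt{mT}$ and $Td/m$. The closest work to ours is [SNW+23], which obtained $O(T^2/m)$ by identifying the union of the numerical ranges of products of projections with a filled sinusoidal spiral.

Numerical ranges were used earlier for such products in [DD99, BS16]. Reich and Zalas [RZ22] found the optimal power of $m$ for the distances to a fixed family of subspaces. More recent work treats cyclic Kaczmarz iterations on a fixed system [YD26] and random orderings [Evr+26, DD26]. Alternating projections onto perturbed sets are studied in [DM19, DM20], where convergence is proved under regularity assumptions on the limiting sets. We make no such assumption.

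Our question is a discrete relative of regularity questions for evolution equations with time-dependent forms, surveyed in [ADF17]. The effect that makes $p<2$ when $T\ge3$ is a quantitative form of the failure of Kato's square root property, discovered by McIntosh [McI72]. Other borrowed ideas are credited where they appear.

Sections 2–4 prove the upper bound in (1), and Sections 5–6 prove the lower bound. Section 7 deduces (2) and Corollary 3.

## 2 Perturbed products of projections

We first fix some conventions. Replacing $X_n$ by $Q_n$ and $y_n$ by $Q_nw_*$ preserves the iterates and cannot decrease any loss. We may therefore assume $X_n=Q_n$. Conversely, any sequence of real orthogonal projections and any $x_0$ in the unit ball arise in this way.

Inner products are linear in the first argument, and $W(L)=\{\langle Lu,u\rangle:\|u\|=1\}$ is the numerical range. We write
$$h_k=2^kT,\qquad\omega_k=\omega(h_k),\qquad N_0=\max\{0,\lfloor\log_2(m/T^2)\rfloor\}.$$
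Then $2^{-N_0}\asymp\min\{1,T^2/m\}$. Since $\Psi_{N_0}\le2^{-N_0}+\Psi_N$ for $N>N_0$, statement (1) is equivalent to
$$\Phi^{\rm rec}\asymp\min_{0\le N\le N_0}\Psi_N.\tag{3}$$
Subadditivity and monotonicity give, for $h,j\ge1$,
$$\omega(2h)\le2\omega(h),\qquad\omega(h)\min\{1,j/h\}\le2\omega(j).\tag{4}$$

We will also use the following estimate, which underlies [Evr+22, SNW+23]. Suppose $u_t=P_tu_{t-1}$ for $1\le t\le T$. Since $u_t\in\operatorname{ran}P_t$, Cauchy–Schwarz and the Pythagorean theorem give
$$\|Q_tu_0\|^2\le\|u_0-u_t\|^2\le T\sum_{s=1}^T\|u_s-u_{s-1}\|^2=T\big(\|u_0\|^2-\|u_T\|^2\big).\tag{5}$$

Perturbations of a product of projections add in squares.

**Lemma 4.** *If $P_i,P_i'$ are orthogonal projections with $\|P_i-P_i'\|\le\eta_i$, then*
$$\|P_n\cdots P_1-P_n'\cdots P_1'\|\le2\Big(\sum_{i=1}^n\eta_i^2\Big)^{1/2}.$$

*Proof.* For unit vectors $x,u$, set $x_i=P_i\cdots P_1x$ and $u_i=P'_{i+1}\cdots P_n'u$. Telescoping gives
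$$\langle(P_n\cdots P_1-P_n'\cdots P_1')x,u\rangle=\sum_i\langle(P_i-P_i')x_{i-1},u_i\rangle .$$
With $Q_i'=I-P_i'$, we have $P_i-P_i'=Q_i'P_i-P_i'Q_i$. Both products have norm at most $\eta_i$. So the $i$th term has absolute value at most $\eta_i(\|Q_i'u_i\|+\|Q_ix_{i-1}\|)$. By the Pythagorean theorem, $\sum_i\|Q_i'u_i\|^2\le1$ and $\sum_i\|Q_ix_{i-1}\|^2\le1$. Cauchy–Schwarz finishes the proof. $\square$

Let $M(i,a)=P_{iT}\cdots P_{aT+1}$ be the map from the end of cycle $a$ to the end of cycle $i$, with $M(a,a)=I$. For an $\omega$-cyclic sequence, Lemma 4 gives
$$\|M(i,a)-M(i-j,a-j)\|\le2\omega(j)\sqrt{T(i-a)}\qquad(j\le a\le i\le m).\tag{6}$$

**Lemma 5.** *For an $\omega$-cyclic sequence, if $j\ge1$, $\ell\ge2j$ and $0\le a\le m-\ell$, then*
$$\|M(a+\ell,a)-M(a+\ell-j,a)\|\le3\sqrt{Tj/\ell}+3\omega(j)\sqrt{T\ell}.$$

*Proof.* We may take $a=0$. Start the iteration at a unit vector $x_0$, and put $z_i=x_{iT}$ and $D_i=\|z_i\|^2-\|z_{i+1}\|^2$. The $D_i$ are nonnegative and have sum at most $1$. Averaging over $r\in\{0,\dots,\ell-j-1\}$ gives an $r$ with
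$$\frac1j\sum_{i=r}^{r+j-1}D_i+D_r+D_{r+j}\le\frac6\ell .$$

Let $n$ range over $rT<n\le(r+j)T$. For $c\in\{r,r+j\}$, the projection $Q_n$ is within $\omega(j)$ of a projection in the cycle starting at $z_c$. Thus (5) gives $\|Q_nz_c\|\le\sqrt{TD_c}+\omega(j)$. Also, by Cauchy–Schwarz,
$$\sum_n\|Q_nx_{n-1}\|\le j\sqrt{6T/\ell}.$$
The vector $u=z_r-z_{r+j}$ equals $\sum_nQ_nx_{n-1}$, so
$$\|u\|^2=\sum_n\langle Q_nx_{n-1},Q_nu\rangle\le j\sqrt{6T/\ell}\,\Big(\sqrt{12T/\ell}+2\omega(j)\Big)\le\Big(3\sqrt{Tj/\ell}+\omega(j)\sqrt j\Big)^2 .$$
Finally,
$$z_\ell-z_{\ell-j}=-M(\ell,r+j)u+\big(M(\ell,r+j)-M(\ell-j,r)\big)z_r ,$$
and (6) bounds the last term by $2\omega(j)\sqrt{T\ell}$. $\square$

## 3 An inequality from the corner of the spiral

Let
$$\alpha=1-\frac2T,\qquad\Sigma=\{0\}\cup\{z\ne0:|\arg z|\le\alpha\pi/2\}.$$
This is a convex cone, and $1+\alpha=2/p$. The next lemma is the part of the numerical range theorem of [SNW+23] that we need. We include a short proof.

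**Lemma 6.** *Let $A=P_T\cdots P_1$ be a product of orthogonal projections on $\mathbb C^d$. If $P_Tu=u$, then $\langle(I-A)u,u\rangle\in\Sigma$.*

*Proof.* Set $\xi_0=\xi_T=u$ and $\xi_t=P_t\xi_{t-1}$ for $0<t<T$. Then
$$\sum_{t=1}^T\langle\xi_t-\xi_{t-1},\xi_t\rangle=\langle u-\xi_{T-1},u\rangle=\langle(I-A)u,u\rangle,$$
because the terms with $t<T$ vanish. By the discrete Fourier transform, the left side is a nonnegative combination of the numbers $1-e^{2\pi ik/T}$. These all lie in $\Sigma$. $\square$

We use the theorem of Crouzeix and Palencia [CP17]: if $G$ is a matrix and $f$ is holomorphic near $W(G)$, then $\|f(G)\|\le(1+\sqrt2)\max_{W(G)}|f|$. We combine it with the standard device of annihilating a matrix by a Blaschke product.

**Lemma 7.** *Let $T\ge3$. Suppose $W(G)\subset\Sigma\setminus\{0\}$ and the eigenvalues $\lambda_k$ of $G$, listed with multiplicity, are positive. Then*
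$$\|G\|\le2(1+\sqrt2)\Big(\sum_k\lambda_k^{1/\alpha}\Big)^\alpha .$$

*Proof.* Put $s=\sum_k\lambda_k^{1/\alpha}$ and
$$\beta(z)=\prod_k\frac{z^{1/\alpha}-\lambda_k^{1/\alpha}}{z^{1/\alpha}+\lambda_k^{1/\alpha}} .$$
On $W(G)$ we have $\operatorname{Re}z^{1/\alpha}\ge0$. Hence $\beta$ is holomorphic near $W(G)$. On $W(G)$, its $k$th factor has modulus at most $1$ and differs from $1$ by at most $2\lambda_k^{1/\alpha}|z|^{-1/\alpha}$. Therefore
$$|1-\beta(z)|\le2\min\{1,s|z|^{-1/\alpha}\}\le2s^\alpha/|z| .$$
The Cayley–Hamilton theorem gives $\beta(G)=0$. Apply [CP17] to $f(z)=z(1-\beta(z))$. $\square$

The following proposition produces the exponent $p$. It is similar in spirit to the $\ell^p$ estimates for basic sequences of Gurariĭ and James [Jam72]. The triangle inequality would give only $\ell^1$.

**Proposition 8.** *Let $T\ge2$ and $W(L)\subset\Sigma$. Suppose vectors $v_1,\dots,v_N$ and positive numbers $\gamma_k$ satisfy*
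$$\|v_k\|\le\gamma_k\sqrt{h_k},\qquad\|Lv_k\|\le\gamma_k/\sqrt{h_k}.$$
*Then $v=\sum_kv_k$ satisfies $\operatorname{Re}\langle Lv,v\rangle\le39\|\gamma\|_p^2$.*

*Proof.* Set $\mu_k=\gamma_k^{p/2}$, $g_k=\gamma_k/\mu_k$ and $G_{lk}=\langle Lv_k,v_l\rangle/(\mu_k\mu_l)$. Then
$$W(G)\subset\Sigma,\qquad\langle Lv,v\rangle=\langle G\mu,\mu\rangle,\qquad|G_{lk}|\le2^{(l-k)/2}g_kg_l .$$
If $T=2$, then $G$ is Hermitian and $g_k=1$. So $|G_{lk}|\le2^{-|l-k|/2}$ and $\|G\|\le6$, which suffices.

Let $T\ge3$, and let $Y$ consist of the entries of $G$ with $l\le k$. Summing along diagonals gives
$$|\langle Y\xi,\xi\rangle|\le4\sum_kg_k^2|\xi_k|^2 .$$
The disc $|z-8|\le4$ lies in $\{|\arg z|\le\pi/6\}\subset\Sigma$. Hence the matrix $8\operatorname{diag}(g_k^2)-Y$ has numerical range in $\Sigma\setminus\{0\}$. So does
$$G'=G+8\operatorname{diag}(g_k^2)-Y .$$
This matrix is triangular, with eigenvalues $8g_k^2$. Since $2-p=p\alpha$, we have $g_k^{2/\alpha}=\gamma_k^p$. Lemma 7 now gives
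$$\operatorname{Re}\langle G\mu,\mu\rangle\le\operatorname{Re}\langle G'\mu,\mu\rangle\le16(1+\sqrt2)\Big(\sum_k\gamma_k^p\Big)^{\alpha+1}\le39\|\gamma\|_p^2.\qquad\square$$

## 4 Proof of the upper bound

Fix an $\omega$-cyclic sequence and write $z_i=x_{iT}$. We first bound the movement of these iterates at each time scale. For integers $h\ge1$, define
$$E(h)=\max\big\{\|z_i-z_{i-j}\|:\ 0\le j\le h,\ \max\{j,m-144Th\}\le i\le m\big\}.$$
The next proof recovers first differences from second differences, as in Marchaud's inequality.

**Lemma 9.** *If $290Th\le m$, then $E(h)\le\frac58E(2h)+60T\sqrt h\,\omega(h)$.*

*Proof.* Fix a pair $(i,j)$ from the definition of $E(h)$ with $j\ge1$. Put $\ell=144Th$ and $a=i-\ell$, so that $a\ge m-288Th\ge j$. Let $\Delta_s=z_s-z_{s-j}$. For $a\le s\le i$, inequality (6) gives
$$\|\Delta_s-M(s,a)\Delta_a\|=\big\|\big(M(s,a)-M(s-j,a-j)\big)z_{a-j}\big\|\le24T\sqrt h\,\omega(h).$$
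Use this for $s=i$ and $s=i-j$, together with Lemma 5 and $\|\Delta_a\|\le2$. We obtain
$$\|\Delta_i-\Delta_{i-j}\|\le\tfrac14\|\Delta_a\|+120T\sqrt h\,\omega(h).$$
Now $2\Delta_i=(z_i-z_{i-2j})+(\Delta_i-\Delta_{i-j})$. Both $\|z_i-z_{i-2j}\|$ and $\|\Delta_a\|$ are at most $E(2h)$, and the claim follows. $\square$

*Proof of the upper bound in (3).* Every loss is at most $1=\Psi_0$, so fix $1\le N\le N_0$. Write $\|\omega\|_p=(\sum_{k=1}^N\omega_k^p)^{1/p}$ and $\varepsilon_k=E(h_k)/\sqrt{h_k}$ for $1\le k\le N$.

For $k\le N-9$ we have $290Th_k\le m$, so Lemma 9 gives
$$\varepsilon_k\le\tfrac{5\sqrt2}8\,\varepsilon_{k+1}+60T\omega_k .$$
For the remaining values of $k$, of which there are at most nine, $\varepsilon_k\le32/\sqrt{h_N}$. As $5\sqrt2/8<1$, Minkowski's inequality yields
$$\|\varepsilon\|_p\lesssim h_N^{-1/2}+T\|\omega\|_p.\tag{7}$$

Let $A=M(m,m-1)$, and let $L$ be the restriction of $I-A$ to the complexification of $\operatorname{ran}P_{mT}$. By Lemma 6, $W(L)\subset\Sigma$. Define
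$$u_k=\frac1{h_k}\sum_{j=1}^{h_k}A^jz_{m-h_k}\in\operatorname{ran}P_{mT},\qquad c_k=\varepsilon_k+2\sqrt T\,\omega_k .$$
For $1\le j\le h_k$, Lemma 4 shows that $A^jz_{m-h_k}$ is within $2\omega_k\sqrt{Th_k}$ of $z_{m-h_k+j}$. Also, $Lu_k=h_k^{-1}A(I-A^{h_k})z_{m-h_k}$. Consequently
$$\|u_k-z_m\|\le c_k\sqrt{h_k},\qquad\|Lu_k\|\le c_k/\sqrt{h_k}.$$

Set $v_k=u_k-u_{k+1}$ for $k<N$, and $v_N=u_N$. Put $c_{N+1}=h_N^{-1/2}$ and $\gamma_k=c_k+2c_{k+1}$. Since $\|u_N\|\le1$, these satisfy the norm bounds in Proposition 8. (Any zero $\gamma_k$ may be increased by an arbitrarily small amount.) The $v_k$ sum to $u_1$, so
$$\|u_1\|^2-\|Au_1\|^2\le2\operatorname{Re}\langle Lu_1,u_1\rangle\le78\|\gamma\|_p^2 .$$
For each $n$ in the last cycle, (5) and (7) now give
$$\|Q_nz_m\|\le\|z_m-u_1\|+\|Q_nu_1\|\le\sqrt{2T}\,c_1+\sqrt{78T}\,\|\gamma\|_p\lesssim2^{-N/2}+T^{3/2}\|\omega\|_p .$$
Thus $\|Q_nz_m\|^2\lesssim\Psi_N$. $\square$

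## 5 Realizing a linear system by real tasks

We now show that nearly cyclic tasks can simulate a linear system with inputs. The construction uses Mirman's dilation of a matrix whose numerical range lies in a triangle [Mir68]. As with the extremal sequences in [SNW+23], the unperturbed tasks form an orbit of a unitary of finite order.

Write $\operatorname{Re}L=(L+L^*)/2$ and $\operatorname{Im}L=(L-L^*)/(2i)$.

**Proposition 10.** *Let $L$ act on a finite-dimensional complex Hilbert space $\mathcal K$, with $W(L)\subset\Sigma$ and $0\prec\operatorname{Re}L\preceq2T^{-2}I$. Put $B=I-L$ and $\|f\|_*^2=\langle(\operatorname{Re}L)^{-1}f,f\rangle$. Then*
$$\Phi^{\rm rec}(T,m,\omega)\ge\frac{T^2}{20}\operatorname{Re}\langle Lq,q\rangle\tag{8}$$
*in each of the following cases.*

1. *$q=B^{mT}q_0$ for a unit vector $q_0$.*
2. *$q=\sum_jr_jB^jf_j$ for suitable real numbers $r_j\ge1/2$. Here $(f_j)_{j\in\mathbb Z}$ is any sequence in $\mathcal K$ that vanishes outside $T\le j\le mT-2$ and satisfies*
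$$\sum_j\|f_j\|_*^2\le\frac1{16},\qquad\|f_{j+iT}-f_j\|_*\le\omega(i)\quad(i\ge1,\ j\in\mathbb Z).$$

*Proof.* **The dilation.** Let $\zeta=e^{2\pi i/T}$ and $\sigma=1-\cos(2\pi/T)$, so that $8/T^2\le\sigma\le20/T^2$. Put $H=\sigma^{-1}\operatorname{Re}L\preceq I/4$. For $T\ge3$, set
$$H_\pm=\frac12\Big(H\mp\frac{\operatorname{Im}L}{\sin(2\pi/T)}\Big).$$
These are positive semidefinite because $W(L)\subset\Sigma$ and $\sin(2\pi/T)/\sigma=\cot(\pi/T)$. For $T=2$, set $H_+=H$ and $H_-=0$. In both cases,
$$H_++H_-=H,\qquad L=(1-\zeta)H_++(1-\bar\zeta)H_- .$$
Define an isometry $V:\mathcal K\to\mathcal K^3$, a unitary $U$ and a projection $\Pi$ by
$$Vq=\big((I-H)^{1/2}q,\ H_+^{1/2}q,\ H_-^{1/2}q\big),\qquad U=I\oplus\zeta I\oplus\bar\zeta I,\qquad\Pi=VV^* .$$
Then $U^T=I$ and $V^*U^tV=I-H+\zeta^tH_++\zeta^{-t}H_-$. In particular, $V^*UV=B$.

We have $\|Hq\|^2\le\frac14\langle Hq,q\rangle$ and $\|H_+q\|^2+\|H_-q\|^2\le\frac14\langle Hq,q\rangle$. Orthogonality of characters therefore gives
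$$\frac1T\sum_{t=1}^T\|(I-\Pi)U^tVq\|^2=2\langle Hq,q\rangle-\|Hq\|^2-\|H_+q\|^2-\|H_-q\|^2\ge\langle Hq,q\rangle.\tag{9}$$
Since $|1-\zeta|^2=2\sigma$, we also have $\|L^*q\|^2\le\sigma\langle Hq,q\rangle$. Hence
$$I-BB^*=2\operatorname{Re}L-LL^*\succeq\operatorname{Re}L .$$
It follows that $J=(I-\Pi)U^*V(I-BB^*)^{-1}$ is well defined and satisfies
$$V^*UJ=I,\qquad\|Jf\|^2=\langle(I-BB^*)^{-1}f,f\rangle\le\|f\|_*^2.\tag{10}$$

**The tasks.** Regard $\mathcal K^3\oplus\mathbb R$ as a real Euclidean space, and put $\widetilde U=U\oplus1$. For $a\in\ker\Pi$, let $\Pi_a$ be the orthogonal projection onto the sum of $\operatorname{ran}\Pi\oplus\{0\}$ and the real line through $(a,1)$. These two summands are orthogonal. So $\|\Pi_a-\Pi_{a'}\|$ is the sine of the angle between the two lines, which is at most $\|a-a'\|$.

In case 2, take $a_n=Jf_{mT-1-n}$ and $x_0=(0,1)$. In case 1, take $a_n=0$ and $x_0=(Vq_0,0)$. Define
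$$P_n=\widetilde U^{-n}\Pi_{a_n}\widetilde U^n .$$
By (10), this sequence is $\omega$-cyclic. Since $a_0=0$, we can write $\widetilde U^nx_n=(Vq_n+\rho_na_n,\rho_n)$ for all $n\ge0$, with $\rho_n$ real. Projecting onto $\operatorname{ran}\Pi$ gives
$$q_n=Bq_{n-1}+\rho_{n-1}V^*Ua_{n-1}.$$
In case 1, this says $q_{mT}=B^{mT}q_0$. In case 2, it says $q_{mT}=\sum_j\rho_{mT-1-j}B^jf_j$.

In case 2, the vector $x_0$ is fixed by all the projections obtained by setting $a_n=0$. Lemma 4 and (10) then give $\|x_n-x_0\|\le1/2$, so $\rho_n\ge1/2$.

In both cases $a_n=0$ throughout the last cycle. Hence $F_S^{\rm rec}$ equals the left side of (9) at $q=q_{mT}$, which proves (8). $\square$

## 6 Proof of the lower bound

The system will have one component for each time scale. Inputs build up a wave in each component, and all the waves contribute with the same sign at the final step. We couple the components by a discretized fractional integral, a classical example of a sectorial Volterra operator [GK70].

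**Lemma 11.** *Suppose $b_1,\dots,b_N>0$ satisfy $\sum_kb_k^T=1$ and $b_{k+1}\le2^{1/(T-1)}b_k$. There is a real $N\times N$ matrix $G$ with $W(G)\subset\Sigma$ and $|G_{lk}|\le2$ such that*
$$\operatorname{Re}\langle G\xi,\xi\rangle\ge\frac16\Big|\sum_kb_k\xi_k\Big|^2\quad(\xi\in\mathbb C^N),\qquad\sum_l2^{k-l}|G_{lk}|b_l\le8b_k\quad(1\le k\le N).$$

*Proof.* For $T=2$, take $G=I$. Let $T\ge3$, so that $1/3\le\alpha<1$. Partition $[0,1]$ into consecutive intervals $I_k$ of lengths $b_k^T$. Put $\psi_k=b_k^{1-T}\mathbf 1_{I_k}$, so that $\int\psi_k=b_k$, and define
$$G_{lk}=\alpha\iint_{s<t}(t-s)^{\alpha-1}\psi_k(s)\psi_l(t)\,ds\,dt .$$
Then $G_{lk}=0$ for $l<k$, and $G_{kk}=1/(1+\alpha)$.

For $\nu>0$, the Fourier transform of $t^{\alpha-1}e^{-\nu t}\mathbf 1_{t>0}$ at frequency $\tau$ is $\Gamma(\alpha)(\nu+i\tau)^{-\alpha}\in\Sigma$. Applying Plancherel's theorem and letting $\nu\downarrow0$ gives $W(G)\subset\Sigma$. In particular, $G+G^*$ is positive semidefinite with diagonal entries at most $2$, so $|G_{lk}|\le2$. As $b_l\le2^{(l-k)/2}b_k$ for $l\ge k$, the last inequality of the lemma follows by summing a geometric series.

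For the remaining inequality we use Pólya's argument. By Taylor's formula, for $0<|u|\le1$,
$$|u|^{\alpha-1}=1+(1-\alpha)(1-|u|)_++(1-\alpha)(2-\alpha)\int_0^1(r-|u|)_+\,r^{\alpha-3}\,dr .$$
Each function $(r-|u|)_+$ is positive definite, being the autocorrelation of an indicator. With $\psi=\sum_k\xi_k\psi_k$, we conclude that
$$\operatorname{Re}\langle G\xi,\xi\rangle=\frac\alpha2\iint|t-s|^{\alpha-1}\psi(s)\overline{\psi(t)}\,ds\,dt\ge\frac\alpha2\Big|\int\psi\Big|^2 .\qquad\square$$

Put $n_k=2^kT^3=T^2h_k$ and $\theta_k=T/(6n_k)$.

**Lemma 12.** *Let $b$ be as in Lemma 11. There exist $L$ on $\mathcal K=\bigoplus_{k=1}^N\mathcal K_k$ satisfying the hypotheses of Proposition 10, a vector $g\in\mathcal K$, unit vectors $e_k\in\mathcal K_k$, and unitaries $Z_k$ on $\mathcal K_k$ with $\|Z_k-I\|\le\theta_k$, such that:*

1. *$\|f\|_*\le\sqrt{n_k}\,\|f\|$ for $f\in\mathcal K_k$;*
2. *$\operatorname{Re}\langle Lq,q\rangle\gtrsim|\langle q,g\rangle|^2$ for $q\in\mathcal K$;*
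3. *$\operatorname{Re}\langle B^jZ_k^{-j}e_k,g\rangle\ge\frac18\sqrt{\theta_k}\,b_k$ for $0\le j\le n_k$, where $B=I-L$.*

*Proof.* **The components.** Suppose $T\ge3$. The probability density $(\theta_k-|\varphi|)_+/\theta_k^2$ has Fourier transform $(\sin(j\theta_k/2)/(j\theta_k/2))^2$ at $j$. By Carathéodory's theorem on convex hulls, some finitely supported probability measure on $[-\theta_k,\theta_k]$ has the same transform at all integers $|j|\le n_N$. Let $\mathcal K_k$ be its $L^2$ space, let $Z_k$ be multiplication by $e^{i\varphi}$, and let $e_k=1$. For $T=2$, take $\mathcal K_k=\mathbb C$, $Z_k=1$ and $e_k=1$.

Set $B_0=\bigoplus_k(1-1/n_k)Z_k$. Then
$$\sum_{j=0}^{n_N}|\langle B_0^je_k,e_k\rangle|\le\frac5{\theta_k},\qquad\sum_{j=0}^{n_k}|\langle Z_k^je_k,e_k\rangle|\le\frac5{\theta_k}.\tag{11}$$
Indeed, for $T\ge3$ both sums are at most $1+\int_0^\infty\min\{1,4/(\theta_kt)^2\}\,dt=1+4/\theta_k$. For $T=2$ both are at most $n_k+1$, while $5/\theta_k=15n_k$.

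The matrix $I-B_0$ is normal. Its eigenvalues on $\mathcal K_k$ have real parts between $1/n_k$ and $1/n_k+\theta_k^2/2\le T^{-2}$. They are real when $T=2$. For $T\ge3$, their imaginary parts have absolute value at most $\theta_k\le\cot(\pi/T)/n_k$, because $\cot(\pi/T)\ge T/6$. Thus $W(I-B_0)\subset\Sigma$.

**The coupling.** Take $G$ from Lemma 11 and $\kappa=1/640$. Define
$$Cq=\kappa\sum_{k,l}\sqrt{\theta_k\theta_l}\,G_{lk}\langle q,e_k\rangle e_l,\qquad L=I-B_0+C,\qquad g=\sum_k\sqrt{\theta_k}\,b_ke_k .$$
With $\xi_k=\sqrt{\theta_k}\langle q,e_k\rangle$, we have
$$\langle Cq,q\rangle=\kappa\langle G\xi,\xi\rangle\in\Sigma,\qquad|\langle Cq,q\rangle|\le2\kappa\|q\|^2\sum_k\theta_k\le T^{-2}\|q\|^2 .$$
So $L$ satisfies the hypotheses of Proposition 10. Part 1 follows from $\operatorname{Re}L\succeq\bigoplus_kn_k^{-1}I$. Part 2 follows from Lemma 11, since $\langle q,g\rangle=\sum_kb_k\xi_k$.

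**The response to an input.** Let
$$K=\max_{1\le k\le N}\ \max_{0\le j\le n_N}\frac{|\langle B^je_k,g\rangle|}{\sqrt{\theta_k}\,b_k}.$$
Since $\theta_l=2^{k-l}\theta_k$, Lemma 11 gives $|\langle B^jCe_k,g\rangle|\le8\kappa K\theta_k^{3/2}b_k$ for $0\le j\le n_N$. We now use the identity
$$B^j=B_0^j-\sum_{r=0}^{j-1}B^{j-1-r}CB_0^r .$$
For $f\in\mathcal K_k$ we have $Cf=\langle f,e_k\rangle Ce_k$. Hence, for such $f$ and $0\le j\le n_N$,
$$\Big|\frac{\langle B^jf,g\rangle}{\sqrt{\theta_k}\,b_k}-\langle B_0^jf,e_k\rangle\Big|\le8\kappa K\theta_k\sum_{r=0}^{j-1}|\langle B_0^rf,e_k\rangle|.\tag{12}$$
Taking $f=e_k$ and using (11) gives $K\le1+40\kappa K$, so $K\le2$.

Next take $f=Z_k^{-j}e_k$ with $j\le n_k$. Then $\langle B_0^jf,e_k\rangle=(1-1/n_k)^j\ge1/4$. By the second bound in (11), the right side of (12) is at most $80\kappa=1/8$. This proves part 3. $\square$

**Proposition 13.** *If $1\le N\le N_0$ and $T^3\omega_N^2\le2^{-N}$, then*
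$$\Phi^{\rm rec}(T,m,\omega)\gtrsim T^3\Big(\sum_{k=1}^N\omega_k^p\Big)^{2/p}.$$

*Proof.* We may assume $\omega\not\equiv0$, so that every $\omega_k$ is positive. Write $\|\omega\|_p=(\sum_{k=1}^N\omega_k^p)^{1/p}$ and $b_k=(\omega_k/\|\omega\|_p)^{p-1}$. Then $\sum_kb_k^T=1$ and $\sum_k\omega_kb_k=\|\omega\|_p$. By (4), $b_{k+1}\le2^{1/(T-1)}b_k$. So Lemma 12 applies.

Let $\chi(t)=(1-8|t-3/8|)_+$, which vanishes outside $(1/4,1/2)$. Choose the inputs
$$f_j=\frac1{20}\sum_{k=1}^N\frac{\omega_k}{\sqrt{n_k}}\,\chi(j/n_k)\,Z_k^{-j}e_k .$$
The $k$th term is supported on $n_k/4<j<n_k/2$. These intervals are disjoint. They lie in $[T,mT-2]$ because $n_N\le mT$. By Lemma 12(1) and the hypothesis $n_N\omega_N^2\le1$,
$$\sum_j\|f_j\|_*^2\le\frac1{400}\sum_kn_k\omega_k^2\le\frac1{200}.$$
When $j$ is replaced by $j+iT$, the change in the $k$th term has $\|\cdot\|_*$-norm at most
$$\frac{\omega_k}{20}\min\Big\{2,\ iT\Big(\frac8{n_k}+\theta_k\Big)\Big\}\le\frac{\omega_k}4\min\Big\{1,\frac i{h_k}\Big\}\le\frac{\omega(i)}2,$$
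where the last step is (4). At most two terms change. Hence Proposition 10(2) applies.

We have $\sum_j\chi(j/n_k)\gtrsim n_k$, since $n_k\ge16$. By Lemma 12(3), the vector $q$ from Proposition 10 satisfies
$$\operatorname{Re}\langle q,g\rangle\gtrsim\sum_k\omega_k\sqrt{n_k\theta_k}\,b_k=\sqrt{T/6}\,\|\omega\|_p .$$
Lemma 12(2) and (8) complete the proof. $\square$

*Proof of the lower bound in (3).* We first show that $\Phi^{\rm rec}\gtrsim2^{-N_0}$. Apply Lemma 12 with $N=N_0+1$ and $b_k^T$ proportional to $2^k$. Then $b_N\ge1/2$ and $mT\le n_N$. Proposition 10(1), with $q_0=Z_N^{-mT}e_N$, gives
$$\Phi^{\rm rec}\gtrsim T^2\theta_N\gtrsim2^{-N_0}.$$

Now let $N_*$ be the largest $N\in\{1,\dots,N_0\}$ with $T^3\omega_N^2\le2^{-N}$, or $0$ if there is none. Proposition 13 bounds the second term of $\Psi_{N_*}$ by a constant times $\Phi^{\rm rec}$. (That term vanishes if $N_*=0$.) It remains to show $\Phi^{\rm rec}\gtrsim2^{-N_*}$.

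We have just proved this when $N_*=N_0$. Otherwise put $N=N_*+1$, and choose $\lambda\in(0,1)$ with $T^3\lambda^2\omega_N^2=2^{-N}$. Every $\lambda\omega$-cyclic sequence is $\omega$-cyclic. Proposition 13 for the modulus $\lambda\omega$ therefore gives $\Phi^{\rm rec}\gtrsim2^{-N}$. Thus $\Phi^{\rm rec}\gtrsim\Psi_{N_*}$, which proves (3) and hence (1). $\square$

## 7 All tasks vs. recent tasks

It remains to compare the two notions of forgetting and to evaluate $\Lambda_T$.

*Proof of (2).* For $m=1$ the two notions coincide and (1) suffices, so let $m\ge2$. Put $\eta=\min\{1,\omega(m)\}$. Every $Q_n$ is within $\eta$ of its counterpart in the last cycle. With $X_n=Q_n$, Minkowski's inequality gives
$$\big|\sqrt{F_S}-\sqrt{F_S^{\rm rec}}\big|\le\eta .$$
Hence $\Phi\le2\Phi^{\rm rec}+2\eta^2$ and $\Phi^{\rm rec}\le2\Phi+2\eta^2$. So it is enough to prove $\Phi\gtrsim\eta^2$.

In $\mathbb R^2$, let every projection in cycle $i$ be onto the line at angle $i\eta/(2m)$. Start at a unit vector on the first line. This sequence is $\omega$-cyclic by (4), and
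$$\|x_{mT}\|=\cos^{m-1}\big(\eta/(2m)\big)\ge1/2 .$$
The first $\lfloor m/2\rfloor$ lines make angles between $\eta/4$ and $\eta/2$ with $x_{mT}$. Thus $F_S\gtrsim\eta^2$. $\square$

*Proof of Corollary 3.* In part 1, put $u=T^3\delta^2$, so that $\Psi_N=2^{-N}+uN^{2-2/T}$. If $u\ge1/2$, then $\Lambda_T\asymp1$, as claimed.

If $u<1/2$, taking $N=\lceil\log_2(1/u)\rceil$ gives $\Lambda_T\lesssim u\log^{2-2/T}(2+1/u)$. For the reverse inequality, the second term of $\Psi_N$ suffices when $N\ge\frac12\log_2(1/u)$. For smaller $N$, the first term is at least $\sqrt u\gtrsim u\log^2(2+1/u)$. In all cases $\min\{1,\delta^2\}\lesssim\Lambda_T$, so (1) and (2) have the same order.

In part 2, put $u=T^5\delta^2$. Summing a geometric series gives $\Psi_N\asymp2^{-N}+4^Nu$ for $N\ge1$. This is always at least $u^{1/3}$. When $u<1$, it is $O(u^{1/3})$ for $N=\lceil\frac13\log_2(1/u)\rceil$. Since $\Psi_0=1$, we get $\Lambda_T\asymp\min\{1,u^{1/3}\}$. $\square$

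## 8 Remark on the scope of the bounds

The upper bounds hold in every dimension. The lower bounds use dimensions and task ranks that grow with the parameters, and smaller floors may hold when either is fixed. The perturbations are adversarial, and all tasks share an exact solution. We have not treated random perturbations or inconsistent labels, and we have not optimized the absolute constants.
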